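\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The extremal caching game with many objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Alpern's caching game, a Hider who can dig a total depth of $1$ buries $k$ objects in $n$ locations, and a Searcher who can dig a total depth of $h$ tries to find them all. Cs\'oka \cite{Csoka} discovered that a Hider with two objects should sometimes dig less than he can. The \emph{extremal game}, in which he must dig exactly $1$, has remained unsolved. We determine its value up to a power of $\log k$ when $k$ is large, $h\ge k$ and $n\ge k^3h$: it is $k^{2/3+o(1)}$ times the value of the original game. In the same range and to the same accuracy, we find the value when the Hider must dig at least $1-\sigma$, for every $\sigma$. We also show that in this range no optimal Hider strategy of the extremal game stays optimal as successive objects are found. So the many-object form of a conjecture of Fokkink \emph{et al.}\ \cite{FKP} fails in the extremal game, a case left open by Cs\'oka and Lidbetter \cite{CL}.
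\end{abstract}

\noindent{\bf Keywords:} search, caching, zero-sum game, extremal game

\section{Introduction}

Caching games \cite{AFOL,AFLC} model a conflict between a Hider, such as a squirrel storing nuts, and a Searcher who wants to steal what has been stored. Each player has a limited amount of energy for digging. The Searcher may adapt his plan to what he finds, and in the version studied here he wins only if he finds every object.

One would expect the Hider to use all his energy, and he does so in the small games solved in \cite{AFOL} and \cite{CL}. Cs\'oka \cite{Csoka} showed that this can be a mistake. If the Hider's total digging is known, then the depths of all but one of the objects reveal the depth of the last. The game in which the Hider is obliged to use all his energy is called the \emph{extremal game}. Cs\'oka and Lidbetter \cite{CL} singled it out as a setting in which a conjecture of Fokkink \emph{et al.}\ \cite{FKP} might survive. The conjecture says that after an object is found, an optimal Hider strategy is still optimal in the game that remains.

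In this paper we measure how much the Hider loses by using all his energy. We assume that the number $k$ of objects is large, that the Searcher's energy $h$ is at least $k$ times the Hider's, and that there are at least $k^3h$ locations. Although only one number is disclosed to the Searcher, we show in Section \ref{sec:main} that it multiplies his chance of winning by $k^{2/3}$, up to a power of $\log k$. We also show how this advantage disappears when the Hider may leave a small part of his energy unused. In Section \ref{sec:conj} we use these results to disprove the conjecture for the extremal game with many objects.

Here is an informal explanation of the exponent. The Searcher gains a factor of about $w$ if he has $wh$ holes that stop just above the depth of the last object. But to find the other objects efficiently, the depths of his holes must be close to exponentially distributed. Making $wh$ holes stop at one depth distorts this distribution by a proportion $w/k$, over a range of depths that holds about $w$ objects. This costs a factor of about $\exp(-w^3/k^2)$, so $w$ cannot be much more than $k^{2/3}$. The harder question is how to attain this bound, since the holes must be dug before the last depth is known. Our Searcher leaves about $\log\log k$ objects to the end, and reads their depths one at a time from the digits of their sum.

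\section{Related literature}

The game was introduced in \cite{AFOL} and \cite{AFLC}. Its solution for two objects in at most four locations was completed in \cite{CL}. Cs\'oka \cite{Csoka} studied its limits, and showed that for fixed $k$ the value is asymptotic to $k!(h/n)^k$ when $h$ and $n/h$ tend to infinity. P\'alv\"olgyi \cite{Pal} proved that the value is exactly $h^k/\binom{n+k-1}{k}$ for integer $h$ and sufficiently large $n$. J\'anosik \emph{et al.}\ \cite{JMSZ} studied how large $n$ has to be.

Much less is known about the extremal game. For two objects, Cs\'oka \cite{Csoka} gave a Searcher strategy that raises the limiting constant from $2$ to at least $1+\sqrt2$, and he estimated the true constant to be about $2.8$. We know of no earlier result on how the ratio of the two values grows with $k$.

We use two ideas from \cite{Csoka}. The first is to count the placements that a Searcher can beat by the times at which he finds the objects (see also \cite{Pal}). Our Lemma \ref{lem:count} is a weighted form of this argument. The second is to search disjoint sets of locations in turn, which is Stage 2 of our main strategy. Finally, the balance that produces the exponent $2/3$ is familiar from the cube root rate for estimating a monotone density \cite{Gre,Rao}, although we need no results from that theory.

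\section{The model and main results}\label{sec:main}

\subsection{Game definition and example}

A pure Hider strategy, or \emph{placement}, gives each of $k$ objects one of $n$ locations and a non-negative depth. Its \emph{total depth} is the sum, over the occupied locations, of the depth of the deepest object. The \emph{gap} of an object is its distance from the object immediately above it, or from the surface if there is none. The gaps add up to the total depth.

The Searcher digs a total of at most $h\ge1$, adaptively, and possibly in several locations at once. He finds an object when he has dug its location to at least its depth. The payoff is the probability that he finds all $k$ objects.

For $0\le\sigma\le1$, let $V_\sigma=V_\sigma(n,k,h)$ be the value of the game in which the total depth must lie in $[1-\sigma,1]$. Thus $V_1$ is the value of the original game and $V_0$ is that of the extremal game. All our bounds come from explicit strategies, so they hold for the upper and lower values alike.

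As an example, which we will need later, consider the extremal game with $k=2$ and $h\ge4$. If the Hider uses depth $1/2$ in two different random locations, the Searcher can check at most $2h$ locations. Hence $V_0\le 4h^2/(n(n-1))$.

Now suppose that the objects are in different locations at depths $y$ and $1-y$, where $h/n\le y\le1/2$. Put $Y=1/y$ for such placements and $Y=0$ for all others. The Searcher can dig $\lfloor h/2\rfloor$ random locations to depth $1$. If he finds the object at depth $1-y$, he can then dig $\lfloor h/(2y)\rfloor$ other random locations to depth $y$. This wins with probability at least $h^2Y/(9n(n-1))$. So every optimal Hider strategy satisfies
\begin{equation}\label{eq:two}
\E\,Y\le36 .
\end{equation}
In other words, with two objects the Hider should rarely make one much shallower than the other.

\subsection{New results for many objects}

Throughout, logarithms are natural, and $c$ and $C$ denote positive absolute constants that may change from line to line. We put
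\[
P=k!\,(h/n)^k .
\]

\begin{thm}\label{thm:main}
There are absolute constants $C$ and $k_0$ with the following property. Suppose that $k\ge k_0$, $h\ge k$ and $n\ge k^3h$. Then $P/8\le V_1\le P$, and for every $\sigma\in[0,1]$,
\[
\frac{\Lambda}{(\log k)^{C}}\ \le\ \frac{V_\sigma}{V_1}\ \le\ C\Lambda(\log k)^{1/3},
\]
where $\Lambda$ is given in Table \ref{tab:main}. In particular, $V_0=k^{2/3+o(1)}\,k!\,(h/n)^k$ as $k\to\infty$ in this range.
\end{thm}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|}
\hline
$\sigma$ & $\Lambda$\\ \hline
$[0,k^{-5/3}]$ & $k^{2/3}$\\
$[k^{-5/3},1/k]$ & $1/(k\sigma)$\\
$[1/k,1]$ & $1$\\ \hline
\end{tabular}
\caption{The Searcher's gain, up to a power of $\log k$, when the Hider must dig at least $1-\sigma$.}
\label{tab:main}
\end{table}

The proof consists of three lemmas for the Hider followed by three for the Searcher. From now on $k$ is sufficiently large. We often use the inequality
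\begin{equation}\label{eq:log}
\log(1+x)\ge x-x^2\qquad(|x|\le1/2).
\end{equation}

\subsection{The Hider's strategies}

The Hider chooses the numbers of objects in the locations uniformly from the $\binom{n+k-1}{k}\ge n^k/k!$ possibilities. He lists the objects by location, from top to bottom, and independently chooses their vector of gaps. All the gaps will be positive multiples of $1/b$, for a large integer $b$.

Divide each location into cells of length $1/b$. Against such placements, a pure Searcher strategy amounts to opening at most $hb$ cells one at a time, working downwards in each location. (Cells completed at the same moment are taken in order of location.) A \emph{record of length $j$} lists, in order, the locations and gaps of the first $j$ objects found. For a fixed pure strategy, the record determines all the digging up to the $j$th find.

The objects found so far cut the opened cells of each location into \emph{segments}. Let $g\ge0$ be a function on $(0,\infty)$ that is constant on each interval $((i-1)/b,i/b]$, and put $G(y)=\int_0^yg$. The \emph{weighted digging} is the sum of $G(y)$ over the lengths $y$ of all the segments. Opening a cell that extends a segment to length $y$ adds $g(y)/b$ to it.

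\begin{lemma}\label{lem:count}
Fix a pure Searcher strategy and $T\ge0$. Consider the records of length $j$ for which the weighted digging, up to and including the $j$th find, is at most $T$. Writing $y_1,\dots,y_j$ for the gaps in a record, the sum of $g(y_1)\cdots g(y_j)$ over these records is at most $(bT)^j/j!$.
\end{lemma}

\begin{proof}
We use induction on $j$, allowing the search to start from any position and counting only the new finds and the new digging. The case $j=0$ is trivial. Let $w_1,w_2,\dots$ be the amounts added by the cells that the Searcher opens as long as he finds nothing, and let $T_i=w_1+\dots+w_i$. We split the records according to the cell of the first find. The sum is then at most
\[
b^j\sum_{i:\,T_i\le T}w_i\frac{(T-T_i)^{j-1}}{(j-1)!}\le b^j\int_0^T\frac{(T-t)^{j-1}}{(j-1)!}\,dt=\frac{(bT)^j}{j!}.\qedhere
\]
\end{proof}

For $\sigma=1$, the next bound is due to Cs\'oka \cite{Csoka}.

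\begin{lemma}\label{lem:slab}
For all $n$, $h$ and $\sigma\in(0,1]$, we have $V_\sigma\le P/(1-(1-\sigma)^k)$.
\end{lemma}

\begin{proof}
The Hider chooses uniformly among the gap vectors with sum in $[1-\sigma,1]$. As $b\to\infty$, their number is asymptotic to $b^k(1-(1-\sigma)^k)/k!$. By Lemma \ref{lem:count} with $g=1$, a pure Searcher strategy beats at most $(bh)^k/k!$ placements.
\end{proof}

In the extremal game the Hider needs more care. He avoids very small gaps, and he makes sure that the frequencies of the other gaps vary smoothly.

\begin{lemma}\label{lem:hider}
For large $k$ and all $n$ and $h$, we have $V_0\le Ck^{2/3}(\log k)^{1/3}P$.
\end{lemma}

\begin{proof}
Put
\[
\omega=\lceil k^{2/3}(\log k)^{1/3}\rceil,\qquad \varepsilon=\frac1{k\omega},\qquad \rho=\frac{\omega}{k^2},\qquad \theta=\frac\omega k,\qquad \Delta=\frac{\omega^2}k ,
\]
so that $\log k\le\omega^3/k^2\le2\log k$. Let $b$ be a large multiple of $k^2\omega$. For $s\ge1$ let $I_s=(\varepsilon+(s-1)\rho,\ \varepsilon+s\rho]$, and let $X_s$ be the number of gaps in $I_s$. Call a gap vector \emph{smooth} if its entries exceed $\varepsilon$ and add up to $1$, and
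\[
X_1\ge\omega-11\Delta,\qquad X_s\le2\omega,\qquad |X_s-X_{s+1}|\le11\Delta\qquad(s\ge1).
\]
The Hider chooses a smooth vector uniformly at random.

\medskip\noindent\textbf{Step 1: the number of smooth vectors.}
Take a uniformly random real vector with entries $y_i>\varepsilon$ and sum $1$. The first $k-1$ of the numbers $y_i-\varepsilon$ have constant density $(k-1)!/(1-1/\omega)^{k-1}$ on the set where their sum is at most $1-1/\omega$. On this set, independent exponential variables of rate $\nu=(k-1)/(1-1/\omega)$ have density at least $(\nu/e)^{k-1}$. By Stirling's formula, the first density is at most $e\sqrt k$ times the second.

For the independent variables, the count in the $s$th interval is binomial with mean
\[
\mu_s=(k-1)e^{-\nu(s-1)\rho}(1-e^{-\nu\rho}).
\]
Since $\nu\rho=\theta(1+O(1/\omega))$, we have $|\mu_1-\omega|\le\Delta$ and $0\le\mu_s-\mu_{s+1}\le2\Delta$. By Bernstein's inequality, the count differs from $\mu_s$ by more than $4\Delta$ with probability at most $2\exp(-7\Delta^2/\omega)\le2k^{-7}$. Only $s\le k^2$ need be considered, and the last entry changes one count by $1$. So the random vector is smooth with probability $1-O(k^{-4})$. For $b$ large enough, the number $K$ of smooth vectors on the grid therefore satisfies
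\begin{equation}\label{eq:K}
K\ge\frac12\cdot\frac{b^{k-1}(1-1/\omega)^{k-1}}{(k-1)!}\ge\frac{b^{k-1}e^{-k/\omega}}{4\,(k-1)!}.
\end{equation}

\medskip\noindent\textbf{Step 2: the weights.}
Define
\[
g_1=1-\mathbf 1_{(0,\varepsilon]}+\Delta^{-1}\mathbf 1_{I_2},\qquad
g_s=g_1-\theta\,\mathbf 1_{I_{s-1}}+\theta\,\mathbf 1_{I_{s+1}}\quad(s\ge2).
\]
These functions are non-negative. Since $\rho/\Delta=\varepsilon$, their integrals satisfy $G_s(y)\le y$ for all $y$. Moreover,
\begin{equation}\label{eq:G}
G_1(y)=y-\varepsilon\ \text{ on }I_1,\qquad G_s(y)\le y-\theta\rho\ \text{ on }I_s\quad(s\ge2).
\end{equation}

Take any $k-1$ entries of a smooth vector. The sum of $g_1-1$ over them is at least $(X_2-1)/\Delta\ge k/\omega-23$, and the sum of $(g_1-1)^2$ is at most $2\omega/\Delta^2\le2$. Replacing $g_1$ by $g_s$ lowers the first sum by at most $23\theta\Delta$, and leaves the second at most $4+8\theta^2\omega$. Both $\theta\Delta$ and $\theta^2\omega$ equal $\omega^3/k^2$. By (\ref{eq:log}), there is an absolute constant $C_1$ such that
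\begin{equation}\label{eq:prod}
\prod_i g_1(y_i)\ge c\,e^{k/\omega},\qquad \prod_i g_s(y_i)\ge k^{-C_1}e^{k/\omega}\quad(s\ge2).
\end{equation}

\medskip\noindent\textbf{Step 3: the last object.}
Fix a pure Searcher strategy. A record of length $k-1$ determines the last gap $r$. Let $N$ be the number of smooth placements that produce this record and are beaten. Their last objects lie in $N$ different locations. Consider the play against the one whose last object is found latest. In this play the Searcher extends the bottom segments of all these $N$ locations to length at least $r$.

So, starting from the position at the $(k-1)$th find, we can extend $N$ segments to length exactly $r$ and keep the total length at most $h$. As $G_s$ is non-decreasing and $G_s(y)\le y$, the weighted digging of the record for $g_s$ is at most
\[
h-N\,(r-G_s(r)).
\]

Put $H=(bh)^{k-1}e^{-k/\omega}/(k-1)!$, and note that $(k-1)\varepsilon\ge1/(2\omega)$ and $(k-1)\theta\rho\ge(\log k)/(2\omega)$. For $u\ge1$, Lemma \ref{lem:count} with (\ref{eq:G}) and (\ref{eq:prod}) bounds the number of records with $N\ge u$ as follows.
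\begin{itemize}
\item There are at most $CH$ in all.
\item There are at most $CHe^{-u/(2h\omega)}$ with $r\in I_1$.
\item There are at most $Hk^{C_1-u/(2h\omega)}$ with $r\in I_s$, for each $s$ with $2\le s\le k^2$.
\end{itemize}
The number of placements beaten is the sum over $u\ge1$ of the number of records with $N\ge u$. We use the first bound for $u\le2(C_1+2)h\omega$ and the other two for larger $u$. The sum is at most $Ch\omega H$. By (\ref{eq:K}), the Searcher wins with probability at most
\[
\frac{Ch\omega H}{K\binom{n+k-1}{k}}\le\frac{4C\omega h^k}{\binom{n+k-1}{k}}\le4C\omega P.\qedhere
\]
\end{proof}

\subsection{The Searcher's strategies}

We now assume that $h\ge k$ and $n\ge k^3h$. \emph{In this subsection all depths are multiplied by $k$.} So the Hider digs at most $k$, and the Searcher may dig $kh$. Put
\[
p=\Big(1-\frac{10\log\log k}{k}\Big)\frac{kh}{n},\qquad U=p^ke^{-k},\qquad \delta=k^{-1/3}.
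\]
Then, using Stirling's formula for the last inequality,
\begin{equation}\label{eq:U}
p\le k^{-2},\qquad kh=np+10h\log\log k,\qquad \sqrt k\,U\ge P(\log k)^{-11}.
\end{equation}

A \emph{profile} is a non-increasing, left-continuous function $f$ on $(0,\infty)$ with $0\le f(z)\le2e^{-z}$. To \emph{dig the profile $f$}, the Searcher chooses independently for each location a target depth $D\ge0$ with $\Pr(D\ge z)=pf(z)$ for $z>0$. He digs each location to its target depth, stopping there early if he finds an object. We have $\E D^2\le4p$ and $np\le h^2$. So by Chebyshev's inequality, in any fixed set of locations,
\begin{equation}\label{eq:cost}
\text{the targets add up to at most }\ np\textstyle\int_0^\infty f+4h\ \text{ with probability at least }3/4 .
\end{equation}

A downward jump in the profile makes many holes stop at the same depth. We create jumps with the sawtooth function
\[
\tau(u)=\begin{cases}u+\delta&\text{if }-\delta<u\le0,\\ u-\delta&\text{if }0<u<\delta,\\ 0&\text{otherwise.}\end{cases}
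\]
It is odd except at $0$, and $\tau(u)-u$ is non-increasing. For $d\ge\delta$,
\begin{equation}\label{eq:tau}
\int_0^\infty\tau(z-d)e^{-z}\,dz=e^{-d}\int_0^\delta(\delta-u)(e^u-e^{-u})\,du\le\delta^3=1/k .
\end{equation}

\begin{definition}
A placement is \textbf{simple} if the objects lie at positive depths in $k$ different locations. We then write $z_o$ for the depth of object $o$, and put $\Phi(d)=\sum_o\tau(z_o-d)$. A placement is \textbf{regular} if it is simple and
\begin{enumerate}
\item[(R1)] every interval of length $\delta$ in $[0,3]$ contains the depths of between $k\delta/200$ and $10k\delta$ objects;
\item[(R2)] $\Phi(d)\le10\log k$ for every $d\in[1,2]$.
\end{enumerate}
\end{definition}

We first show that placements that are not regular are poor choices for the Hider.

\begin{lemma}\label{lem:irregular}
The Searcher has a strategy that wins with probability at least $k^2U/4$ against every placement that is not regular.
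\end{lemma}

\begin{proof}
He uses each of the following two strategies with probability $1/2$.

\medskip\noindent\textbf{Case (a): the placement is not simple.}
He digs the profile $e^{-z}$, but without stopping early. At most $k-1$ locations contain an object at positive depth. So he reaches all the objects with probability at least $p^{k-1}e^{-k}\ge k^2U$. Given this event, the amounts by which he overshoots in these locations are exponential variables of mean $1$. By Markov's inequality they add up to at most $4h$ with probability at least $3/4$. Applying (\ref{eq:cost}) to the other locations, we see that with conditional probability at least $1/2$ he digs at most $np+8h+k\le kh$.

\medskip\noindent\textbf{Case (b): the placement is simple.}
He chooses a function $\psi$ at random from the list
\[
\psi_d^+(z)=\tfrac12(2\delta-|z-d|)_+,\qquad \psi_d^-(z)=-\tfrac12(\delta/4-|z-d|)_+,\qquad \psi_d^0(z)=\tfrac12\tau(z-d).
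\]
Here $d$ runs over the multiples of $1/k$ in $[0,3]$, so the list has at most $10k$ members. With $\bar\psi=\int_0^\infty\psi(z)e^{-z}dz$, he digs
\[
f(z)=e^{-z}(1+\psi(z))/(1+\bar\psi).
\]
This is a profile of integral $1$, because $|\psi|\le\delta$ and $\psi(z)-z/2$ is non-increasing. He digs at most $k$ in the occupied locations, and (\ref{eq:cost}) applies to the empty ones. So by (\ref{eq:log}) he wins with probability at least
\[
\tfrac34\prod_opf(z_o)\ge\tfrac34Ue^{T(\psi)},\qquad\text{where }\ T(\psi)=\sum_o\big(\psi(z_o)-\psi(z_o)^2\big)-k\bar\psi .
\]
If $T(\psi)\ge4\log k$ for some $\psi$ in the list, the random choice wins with probability at least $k^2U$. We suppose that there is no such $\psi$, and show that the placement is regular.

Let an interval of length $\delta$ in $[0,3]$ contain $X$ of the depths, and let $d$ be a multiple of $1/k$ nearest to its midpoint. On the interval $\psi_d^+\ge\delta/2$, and outside it $\psi_d^-=0$. Hence
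\[
T(\psi_d^+)\ge X\delta/4-2k\delta^2,\qquad T(\psi_d^-)\ge e^{-3}k\delta^2/32-X\delta/4 .
\]
Since $k\delta^2=k^{1/3}$ is much larger than $\log k$, and $8e^3<200$, this gives (R1).

If $d\in[1,2]$ is a multiple of $1/k$, then (R1) and (\ref{eq:tau}) give $T(\psi^0_d)\ge\Phi(d)/2-6$. So $\Phi(d)\le8\log k+12$. Rounding any other $d\in[1,2]$ up to a multiple of $1/k$ lowers $\Phi$ by at most $1$, because $\tau(u)-u$ is non-increasing. This gives (R2).
\end{proof}

The quantity $\Phi(d)$ measures the effect of a jump at depth $d$ on the chance of finding the objects. Condition (R2) bounds it from above, whereas the Searcher needs a bound from below. The antisymmetry of $\tau$ provides one on average. For a regular placement, let $Z$ be the set of objects with depths in $[1,2]$. By (R1), $|Z|\ge k/300$.

\begin{lemma}\label{lem:average}
For a regular placement and all but finitely many $u\in[-1/2,1/2]$,
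\[
\frac1{|Z|}\sum_{o\in Z}\Phi(z_o+u)\ge-C\log k .
\]
\end{lemma}

\begin{proof}
If $u$ is not a difference of two depths, then
\[
\sum_{o\in Z}\Phi(z_o+u)=-\sum_{o'}\ \sum_{o\in Z}\tau\big(z_o-(z_{o'}-u)\big),
\]
where $o'$ runs over all the objects. Put $d=z_{o'}-u$. If $d\in[1+\delta,2-\delta]$, the inner sum is $\Phi(d)\le10\log k$. By (R1), there are at most $40k\delta$ objects $o'$ for which $d$ is within $\delta$ of $1$ or $2$, and for each of them the inner sum is at most $20k\delta^2$. For all other $o'$ it is zero. So the double sum is at most $10k\log k+800k$.
\end{proof}

We come to the main strategy.

\begin{lemma}\label{lem:main}
Let $16\le Q\le k^{2/3}/\log k$. The Searcher has a strategy that wins with probability at least $QP(\log k)^{-C}$ against every regular placement with $k-1/Q\le\sum_oz_o\le k$.
\end{lemma}

\begin{proof}
For $t\ge0$ put
\[
M_t=Q^{2^{-t}},\qquad \eta_t=M_t/Q,\qquad m_t=\lfloor M_t/2\rfloor,\qquad a_t=1/(k\delta\eta_t).
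\]
Let $L$ be the largest $t$ with $M_t\ge4$. Then $1\le L\le\frac32\log\log k$ and $M_L<16$. For $1\le t\le L$ we have $\eta_{t-1}=M_t\eta_t$, and so
\begin{equation}\label{eq:par}
m_t\eta_t\le\frac{\eta_{t-1}}2\le\frac12,\qquad \prod_{t=1}^Lm_t\ge\frac{Q}{16\cdot4^L},\qquad A:=\sum_{t=1}^Lm_ta_t\le\frac{L}{\log k}\le\frac1{10}.
\end{equation}

The Searcher chooses $\alpha_1,\dots,\alpha_L$ independently and uniformly from $[1/2,2]$. He defines the \emph{marks}
\[
d_{t,i}=\alpha_t+i\eta_t\qquad(1\le t\le L,\ \ 0\le i<m_t),
\]
which lie in $[1/2,5/2]$ and are almost surely distinct. Let
\[
\varphi(z)=\sum_{t,i}a_t\,\tau(z-d_{t,i}),\qquad f(z)=e^{-z}\big(\tfrac12+\varphi(z)\big).
\]
As $|\varphi|\le A\delta$ and $\varphi(z)-Az$ is non-increasing, $f$ is a profile. By (\ref{eq:tau}), its integral is at most $1/2+1/k$. Its jumps give
\begin{equation}\label{eq:atom}
\Pr(D=d_{t,i})=2pe^{-d_{t,i}}/(k\eta_t).
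\end{equation}
The Searcher proceeds as follows, giving up if an instruction cannot be carried out.

\begin{description}
\item[Stage 1:] Dig the profile $f$.
\item[Stage 2:] Let $j+L$ be the number of objects still hidden, and let $r$ be $k$ minus the sum of the depths of the objects found. Choose uniformly at random $j$ disjoint sets of $q=\lceil np/(2r)\rceil$ locations. In each set in turn, bring the locations down to a common, increasing depth until a new object is found.
\item[Stage 3:] For $t=1,\dots,L$ in turn, compute
\[
R_t=k-(\text{sum of the depths of the objects found so far})-(\alpha_t+\dots+\alpha_L)
\]
and $i=\lfloor R_t/\eta_t\rfloor$. Take the locations with target $d_{t,i}$ in which nothing has been found. Dig each to depth $d_{t,i}+\eta_t/2$, stopping there early if an object is found.
\end{description}

Fix a placement as in the statement. A \emph{scenario} consists of indices $i_1,\dots,i_L$ with $0\le i_t<m_t$, distinct objects $o_1,\dots,o_L\in Z$, and a subset $J$ of the set $O$ of the other $k-L$ objects. We say that it \emph{occurs} if the following five conditions hold.
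\begin{enumerate}
\item[(i)] For each $t$, the number $\xi_t=z_{o_t}-d_{t,i_t}$ lies in $(0,\eta_t/2)$.
\item[(ii)] For each $t$, the location of $o_t$ has target $d_{t,i_t}$.
\item[(iii)] The objects of $O$ missed in Stage 1 are exactly those in $J$.
\item[(iv)] Each set in Stage 2 contains exactly one object of $J$, and none of the $o_t$.
\item[(v)] The targets of the empty locations add up to at most $np/2+5h$. Also $\sum_tN_t\eta_t/2\le4Lh$, where $N_t$ is the number of empty locations with target $d_{t,i_t}$.
\end{enumerate}

\noindent\textbf{Step 1: if a scenario occurs, the Searcher wins.}
After Stage 2, only $o_1,\dots,o_L$ are still hidden. Define
\[
R'_{L+1}=k-\sum_oz_o,\qquad R'_t=i_t\eta_t+\xi_t+R'_{t+1}.
\]
We have $0\le R'_{L+1}\le1/Q<\eta_L/2$. If $0\le R'_{t+1}<\eta_t/2$, then
\[
i_t\eta_t\le R'_t<(i_t+1)\eta_t\le\eta_{t-1}/2.
\]
By backward induction, $\lfloor R'_t/\eta_t\rfloor=i_t$ for every $t$. When the hidden objects are exactly $o_t,\dots,o_L$, the Searcher's number $R_t$ equals $R'_t$. So in round $t$ of Stage 3 he computes $i_t$, and finds $o_t$ and no other object.

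In the empty locations he digs at most $np/2+5h$ in Stage 1 and $4Lh$ in Stage 3. In the occupied locations these two stages cost at most $k\le h$. Stage 2 costs at most $qr\le np/2+h$. The total is at most $np+(4L+7)h$, which is at most $kh$ by (\ref{eq:U}).

This argument also shows that the play determines the scenario. So different scenarios are disjoint events, and we may add their probabilities.

\medskip\noindent\textbf{Step 2: the probability of one scenario.}
Condition on values of $\alpha=(\alpha_1,\dots,\alpha_L)$ that satisfy (i). Conditions (ii), (iii) and (v) concern different locations, so they are independent. By (\ref{eq:atom}), the mean of $\sum_tN_t\eta_t/2$ is at most $Lh$. Markov's inequality and (\ref{eq:cost}) then show that (v) has probability at least $1/2$. Since $(1-p)^k\ge1/2$, conditions (ii) and (iii) together have probability at least
\[
\frac12\prod_{t=1}^L\frac{2pe^{-z_{o_t}}}{k\eta_t}\prod_{o\in O\setminus J}pf(z_o).
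\]

Given these conditions, $j=|J|$ and $1\le r\le\sum_{o\in J}z_o+3L$. In particular $jq+L\le k^2h\le n/k$. So (iv) has probability at least
\[
j!\Big(\frac qn\Big)^j\Big(1-\frac1k\Big)^L\ \ge\ \frac{j!}2\Big(\frac p{2r}\Big)^j\ \ge\ \frac{\sqrt j}2\Big(\frac p2\Big)^je^{-r}.
\]
The last step uses $j!\ge\sqrt j\,(j/e)^j\ge\sqrt j\,r^je^{-r}$. Multiplying, we find that the scenario has conditional probability at least
\begin{equation}\label{eq:scenario}
\frac{e^{-3L}}8\,U\ \prod_{t=1}^L\frac2{k\eta_t}\ \cdot\ \sqrt{|J|}\ 2^{-|J|}\prod_{o\in O\setminus J}\big(\tfrac12+\varphi(z_o)\big).
\end{equation}

\medskip\noindent\textbf{Step 3: the sum over $J$.}
Let $J^*$ contain each $o\in O$ independently with probability $1/(2+2\varphi(z_o))\ge1/3$. Then
\[
\sum_{J\subseteq O}\sqrt{|J|}\ 2^{-|J|}\prod_{o\in O\setminus J}\big(\tfrac12+\varphi(z_o)\big)=\E\sqrt{|J^*|}\ \prod_{o\in O}(1+\varphi(z_o)),
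\]
and $\E\sqrt{|J^*|}\ge c\sqrt k$ by Chebyshev's inequality. Summing over all $k$ objects and using (R1), we get
\[
\sum_o\varphi(z_o)^2\le A\delta\sum_o|\varphi(z_o)|\le20A^2k\delta^3\le1 .
\]
So by (\ref{eq:log}) the product over $O$ is at least $2^{-L}e^{\Psi(\alpha)-1}$, where
\[
\Psi(\alpha)=\sum_o\varphi(z_o)=\sum_{t,i}a_t\,\Phi(d_{t,i}).
\]
Hence the sum of (\ref{eq:scenario}) over $J$ is at least
\begin{equation}\label{eq:sumJ}
c^L\sqrt k\,U\,e^{\Psi(\alpha)}\prod_{t=1}^L\frac1{k\eta_t}.
\end{equation}

\medskip\noindent\textbf{Step 4: the sum over the remaining choices.}
Fix $i_1,\dots,i_L$. Condition (i) says that $\alpha_t=z_{o_t}-i_t\eta_t-\xi_t$ with $0<\xi_t<\eta_t/2$. By (\ref{eq:par}), all these values lie in $[1/2,2]$. So (i) has probability $\prod_t(\eta_t/3)$ for each choice of $o_1,\dots,o_L$, and there are at least $(k/400)^L$ choices. By (\ref{eq:sumJ}), the scenarios with the given indices have total probability at least
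\[
c^L\sqrt k\,U\ \E\,e^{\Psi(\alpha)}.
\]
In this expectation, $(o_1,\dots,o_L)$ is a uniformly random list of distinct members of $Z$, and independently each $\xi_t$ is uniform on $(0,\eta_t/2)$.

Each $o_t$ is uniform on $Z$. Also $d_{t,i}=z_{o_t}+u$, where $u=(i-i_t)\eta_t-\xi_t$ is independent of $o_t$, has no atoms, and lies in $[-1/2,1/2]$. Lemma \ref{lem:average} and (\ref{eq:par}) give $\E\Psi\ge-CA\log k\ge-CL$. By Jensen's inequality, $\E e^\Psi\ge e^{-CL}$.

Finally we sum over the $\prod_tm_t$ choices of indices. By (\ref{eq:par}), the Searcher wins with probability at least $c^LQ\sqrt k\,U$. Since $L\le\frac32\log\log k$, the lemma follows from (\ref{eq:U}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:slab} gives $V_1\le P$. Following \cite{Csoka}, the Searcher can choose $k$ disjoint random sets of $\lfloor h\rfloor$ locations, and search them in turn as in Stage 2. He beats a simple placement if each set contains one object, which has probability at least $k!(\lfloor h\rfloor/n)^k\ge P/4$. Mixing this equally with the strategy of Lemma \ref{lem:irregular}, and using (\ref{eq:U}), gives $V_1\ge P/8$.

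The upper bound on $V_\sigma$ follows from $V_\sigma\le V_0$ and Lemma \ref{lem:hider} when $\sigma\le k^{-5/3}$. For larger $\sigma$ it follows from Lemma \ref{lem:slab}, since $1-(1-\sigma)^k\ge\frac12\min\{k\sigma,1\}$.

For the lower bound, put $Q=\Lambda/\log k$. If $Q<16$, it is enough that $V_\sigma\ge V_1$. Otherwise $k\sigma\le1/Q$, and the Searcher mixes the strategies of Lemmas \ref{lem:irregular} and \ref{lem:main} equally.
\end{proof}

\section{The conjecture for the extremal game}\label{sec:conj}

We take the conjecture of \cite{FKP} as it is described in \cite{CL}: when an object is found, an optimal Hider strategy leaves what remains optimally hidden in the Searcher's subgame. We only need subgames in which no digging has been wasted. These are again extremal games, with fewer objects.

Return to the original units of depth. Suppose that the Searcher picks a set $S$ of $k-2$ locations, digs in each until he reaches an object, and is successful every time. Let the depths of these objects add up to $1-\lambda$, where $\lambda>0$. Regard the bottoms of his holes as the new surface, and divide all depths by $\lambda$. He now faces the extremal game with two objects, $n$ locations and energy
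\[
h'=1+(h-1)/\lambda .
\]

\begin{definition}
A mixed Hider strategy in the extremal game is \textbf{recursive} if, for every $S$ and almost all depths of the objects found, the conditional distribution of the two remaining objects is optimal in this subgame.
\end{definition}

If optimality were always preserved by one find, then by induction every optimal strategy would be recursive. In fact, recursive strategies are far from optimal.

\begin{thm}\label{thm:conj}
Suppose that $k$ is sufficiently large, $h\ge k$ and $n\ge k^3h$. Against every recursive strategy of the extremal game, the Searcher can win with probability at least $\sqrt k\,V_0$. In particular, no recursive strategy is optimal.
\end{thm}

\begin{proof}
If all the locations in $S$ are occupied and $\lambda>0$, let $Y_S$ be the quantity $Y$ of (\ref{eq:two}) for the resulting subgame. Otherwise let $Y_S=0$. For any placement, at most $\binom k2$ sets $S$ are fully occupied. Since $h'\ge h\ge4$, inequality (\ref{eq:two}) shows that a recursive strategy satisfies
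\[
\E\sum_SY_S\le36\binom k2\le18k^2 .
\]

Now take a regular extremal placement, with $z_o$ still denoting $k$ times the depth of $o$. Choose objects $o$ and $o'$ with $z_o\in[\delta,1)$ and $z_{o'}\in[1,2]$, and let $S$ consist of the locations of the others. Then $\lambda\ge1/k$, so $h'/n\le k^{-2}$. In the subgame, the shallower object has depth $z_o/(z_o+z_{o'})\ge\delta/3\ge h'/n$. Hence $Y_S\ge1/z_o$. Applying (R1) to the intervals $[(i-1)\delta,i\delta)$ gives
\[
\sum_SY_S\ \ge\ \frac k{300}\sum_{i=2}^{\lfloor1/\delta\rfloor}\frac{k\delta/200}{i\delta}\ \ge\ ck^2\log k .
\]

So a recursive strategy uses regular placements with probability at most $C/\log k\le1/2$. By Lemma \ref{lem:irregular} and (\ref{eq:U}), the Searcher can win with probability at least
\[
k^2U/8\ge k^{3/2}(\log k)^{-11}P/8 .
\]
By Lemma \ref{lem:hider}, this exceeds $\sqrt k\,V_0$ for large $k$.
\end{proof}

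\section{Conclusion and variants}

In the range of Theorem \ref{thm:main}, the paradox found by Cs\'oka grows polynomially with the number of objects. A Hider who must use all his energy loses a factor of $k^{2/3+o(1)}$. Permission to waste up to $k^{-5/3}$ of it helps him by at most a power of $\log k$, while permission to waste up to $1/k$ of it reduces his loss to a constant.

The Hider strategies of Lemmas \ref{lem:slab} and \ref{lem:hider} use only depths that are multiples of $1/b$. So the bounds on $V_\sigma/V_1$ also hold in the discretized game suggested in \cite{CL}, when $b$ is a sufficiently large multiple of $k^2\omega$.

We have not found the correct power of the logarithm. Our Searcher loses a constant factor for each object left to Stage 3, and we suspect that the upper bound $k^{2/3}(\log k)^{1/3}$ is the true order of $V_0/V_1$. Our results also leave open both the value and the conjecture in the extremal game with two objects.

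Finally, Stage 3 depends on returning to holes that were started earlier. In the sequential game proposed in \cite{CL} this is forbidden. Lemma \ref{lem:hider} still applies there, but we do not know whether the exponent $2/3$ can still be attained.

\end{document}
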